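\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Pred}{\operatorname{Pred}}
\newcommand{\Succ}{\operatorname{Succ}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Crit}{\operatorname{Crit}}
\newcommand{\tow}{\tau_{\mathrm{ow}}}

\title{Identifiability and Teaching of Partial Orders from a Single Cycle Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prompt of positive and negative comparisons describes a partial order only in part. Ansari, Dutta, and Das proved a trichotomy that tells which queries such a prompt settles, and a formula for the number of labels needed to settle all of them. We give a simpler proof of both theorems at full strength. Draw each positive label as a forward arc of weight zero and each negative label as a backward arc of weight one. The prompt is satisfiable exactly when every cycle has weight at least two. Adding one arc for the query gives the trichotomy, and applying the trichotomy to every query gives the teaching formula. No poset has to be modified and checked against the axioms. We also note that the hitting number in the teaching formula, whose computational complexity was left open, is the number of critical pairs and can be found in cubic time.
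\end{abstract}

\section{Introduction}
In-context learning asks a model to answer a query from labeled examples. When the examples are comparisons in an unknown partial order, they may imply the queried comparison, exclude it, or do neither. Ansari, Dutta, and Das \cite{add} determine which outcome occurs in their \emph{completion trichotomy} (Theorem~3 of that paper). Their \emph{teaching characterization} (Theorem~6) gives the least size of a prompt that only one poset satisfies. These are the two principal results of that paper, and we prove both.

The original proofs construct competing posets. One construction inserts a comparison, computes the transitive closure, and checks it for transitivity, antisymmetry, and agreement with the negative labels. Another deletes a cover and checks transitivity again. Both become unnecessary once negative labels are drawn as reversed arcs. A failure of antisymmetry and a violated label are then the same obstruction, a cycle of weight at most one, and the effect of one more label is given by a distance.

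\paragraph{Contributions.}
(1) We derive the trichotomy from one cycle test, with the same argument for true and false answers. (2) We deduce the teaching characterization from the trichotomy, without separate upper and lower bounds. (3) We evaluate its hitting-set term using the classical notion of a critical pair, which settles the complexity question left open in \cite{add}.

\paragraph{Overview.}
After reviewing related work, we recall the model and define the graph of a prompt. We treat a single query first and the entire poset second, and then compare the argument with the earlier ones. No proof below relies on a cited result.

\section{Related Work and Positioning}
\paragraph{Prompts on partial orders.}
The model and the statements of Theorems~\ref{thm:tri} and~\ref{thm:teach} and Corollary~\ref{cor:ext} come from \cite{add}. The teaching number is an instance of the notion of Goldman and Kearns \cite{gk}. Our Lemma~\ref{lem:cycle} is the least-closure observation \cite[Lemma~S2]{add}, turned into an equivalence about cycles. Cycles also occur in \cite[Lemma~S3]{add}, where they are used only for antisymmetry.

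\paragraph{Constraint graphs.}
Testing consistency by cycle weights and entailment by distances is the standard method for difference constraints \cite{dmp}, and we borrow that idea. Weighted cycles likewise characterize threshold representations of digraphs \cite{hmps}. Satisfiability of constraints over partial orders has been studied for much richer languages than the one used here \cite{bj,kp}.

\paragraph{Order theory and teaching.}
That covers form the unique minimal generating set of a finite poset is the familiar transitive reduction \cite{agu}. Critical pairs, and the extremal choice that produces one in Corollary~\ref{cor:crit}, are standard in dimension theory \cite{trotter}. Heitzig \cite[Lemma~1]{heitzig} shows that an algorithm learning a poset by comparisons must test every cover and every critical pair; see also the earlier study of poset recognition by Faigle and Tur\'an \cite{ft}. Doignon and Falmagne \cite{df} prove that the partial orders on a finite set are well graded: any two, $P$ and $Q$, are joined through partial orders by $|P\triangle Q|$ single-pair changes. In such a class, a concept is taught by the labels that separate it from its neighbors (see \cite{dfsz}). The optimal prompt in Corollary~\ref{cor:crit} is therefore implicit in this literature.

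\section{Formal Model}
Let $U$ be a fixed finite set. We identify a poset on $U$ with its order relation $P\subseteq U^2$ and write $x\preceq y$ for $(x,y)\in P$. A \emph{prompt} $\D=(\D^+,\D^-)$ consists of two subsets of $U^2$, its positive and negative \emph{labels}, and has size $|\D^+|+|\D^-|$. A poset $P$ is \emph{consistent} with $\D$ if $\D^+\subseteq P$ and $\D^-\cap P=\varnothing$. The prompt is \emph{satisfiable} if some poset on $U$ is consistent with it. Every poset on $U$ is admitted, as in the open-world setting of \cite{add}.

Given a satisfiable prompt, a query $(a,b)\in U^2$ is \emph{identified true} if every consistent poset contains it, \emph{identified false} if none does, and \emph{unidentifiable} otherwise. Throughout, $R$ is the reflexive transitive closure of $\D^+$. For a relation $S$, put $\Pred_S(a)=\{x:(x,a)\in S\}$ and $\Succ_S(b)=\{y:(b,y)\in S\}$.

\begin{definition}[Prompt graph]
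The directed multigraph $G(\D)$ on $U$ has
\begin{itemize}
\item an arc $x\to y$ of weight $0$ for each $(x,y)\in\D^+$ with $x\neq y$; and
\item an arc $y\to x$ of weight $1$ for each $(x,y)\in\D^-$.
\end{itemize}
The distance $d(u,v)$ is the least total weight of a walk, or equivalently of a path, from $u$ to $v$. It is $\infty$ if there is none.
\end{definition}

Walks, paths, and cycles are directed. Walks and paths may have no arcs, and cycles may have one or two. A walk of weight $0$ uses only positive labels. A walk of weight $1$ from $b$ to $a$ has the form $b\rightsquigarrow y\to x\rightsquigarrow a$, where $bRy$, $(x,y)\in\D^-$, and $xRa$. Thus
\begin{align}
d(a,b)=0&\iff aRb,\label{eq:zero}\\
d(b,a)\leq1&\iff bRa\ \text{ or }\ \D^-\text{ meets }\Pred_R(a)\times\Succ_R(b).\label{eq:one}
\end{align}

\section{Identifiability from Cycle Weights}
\begin{lemma}[Cycle test]\label{lem:cycle}
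A prompt $\D$ is satisfiable if and only if $G(\D)$ has no cycle of weight at most $1$.
\end{lemma}
\begin{proof}
The relation $R$ is reflexive and transitive, contains $\D^+$, and lies inside every consistent poset. So $\D$ is satisfiable exactly when $R$ is antisymmetric and disjoint from $\D^-$. The first condition says that no cycle has weight $0$. The second says that no arc $y\to x$ of weight $1$ is closed up by a path of weight $0$ from $x$ to $y$, that is, no cycle has weight $1$.
\end{proof}

\begin{theorem}[Completion trichotomy]\label{thm:tri}
For a satisfiable prompt $\D$, a query $(a,b)$ is
\begin{enumerate}
\item identified true if and only if $aRb$;
\item identified false if and only if $(a,b)\notin R$ and either $bRa$ or $\D^-$ meets $\Pred_R(a)\times\Succ_R(b)$;
\item unidentifiable in every other case.
\end{enumerate}
\end{theorem}
\begin{proof}
Reflexivity puts a query $(a,a)$ in the first case, so let $a\neq b$. An answer is forced exactly when adding the opposite label makes the prompt unsatisfiable. By Lemma~\ref{lem:cycle}, this means that the added arc closes a cycle of weight at most $1$. Labeling $(a,b)$ negative adds $b\to a$, and the lightest cycle through this arc has weight $1+d(a,b)$. Labeling it positive adds $a\to b$, and the lightest cycle through this arc has weight $d(b,a)$. Hence
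\[
\text{identified true}\iff d(a,b)=0,
\qquad
\text{identified false}\iff d(b,a)\leq1.
\]
These outcomes exclude each other because $\D$ is satisfiable. Now substitute \eqref{eq:zero} and \eqref{eq:one}.
\end{proof}

\paragraph{Example.}
On $U=\{1,2,3,4\}$, take $\D^+=\{(1,2),(3,4)\}$ and $\D^-=\{(1,4)\}$. The prompt graph is the path
\[
3\xrightarrow{\;0\;}4\xrightarrow{\;1\;}1\xrightarrow{\;0\;}2 .
\]
Its total weight is $1$, so all six queries that point backward along it are identified false. Of the six that point forward, $(3,4)$ and $(1,2)$ are identified true. The four that cross the middle arc are unidentifiable.

\section{Teaching from Identifiability}
A prompt \emph{teaches} $P$ if $P$ is the one and only poset consistent with it, and $\tow(P)$ is the least size of such a prompt. Let $\Cov(P)$ be the set of \emph{covers}, the pairs $x\prec y$ with no element strictly between them. Each ordered pair $(a,b)$ of incomparable elements has a \emph{blocker set}
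\[
B_P(a,b)=\bigl(\Pred_P(a)\times\Succ_P(b)\bigr)\setminus P .
\]
Write $\beta(P)$ for the least size of a subset of $U^2\setminus P$ that meets all blocker sets.

\begin{theorem}[Teaching characterization]\label{thm:teach}
A prompt $\D$ consistent with $P$ teaches $P$ if and only if $\D^+\supseteq\Cov(P)$ and $\D^-$ meets every blocker set. Consequently,
\[
\tow(P)=|\Cov(P)|+\beta(P).
\]
\end{theorem}
\begin{proof}
Teaching $P$ means that (i) every pair in $P$ is identified true and (ii) every other pair is identified false. We read both conditions from Theorem~\ref{thm:tri}.

Since $R\subseteq P$, condition (i) says that $R=P$. This is equivalent to $\D^+\supseteq\Cov(P)$: a longest chain from $x$ to $y$ in $P$ proceeds by covers, and the only chain joining the ends of a cover is the cover itself.

Given $R=P$, condition (ii) is automatic for pairs $(a,b)$ with $b\prec a$. For an incomparable pair it says that $\D^-$ meets $\Pred_P(a)\times\Succ_P(b)$, or equivalently $B_P(a,b)$, since $\D^-\cap P=\varnothing$. Minimizing over $\D^+\subseteq P$ and $\D^-\subseteq U^2\setminus P$ separately gives the formula.
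\end{proof}

This completes the proof of the two theorems. The next statement is not needed for them, but it removes the optimization from the definition of $\beta$. An ordered incomparable pair $(x,y)$ is \emph{critical} if $z\prec x$ implies $z\preceq y$, and $y\prec z$ implies $x\preceq z$. Let $\Crit(P)$ be the set of critical pairs.

\begin{corollary}[Unique optimal prompt]\label{cor:crit}
A set meets every blocker set if and only if it contains $\Crit(P)$. Hence $\beta(P)=|\Crit(P)|$, and $(\Cov(P),\Crit(P))$ is the only teaching prompt of least size. It can be computed from $P$ in $O(|U|^3)$ time.
\end{corollary}
\begin{proof}
Let $(a,b)$ be critical, and let $x\preceq a$ and $b\preceq y$. If $x\neq a$, then $x\preceq b\preceq y$. If $y\neq b$, then $x\preceq a\preceq y$. So $B_P(a,b)=\{(a,b)\}$, and every critical pair is needed.

Conversely, let $(a,b)$ be any incomparable pair. Choose $x$ minimal subject to $x\preceq a$ and $x\not\preceq b$. Then choose $y$ maximal subject to $b\preceq y$ and $x\not\preceq y$. The pair $(x,y)$ lies in $B_P(a,b)$. It is incomparable, since $y\preceq x$ would give $b\preceq a$. If $z\prec x$, minimality gives $z\preceq b\preceq y$. If $y\prec z$, maximality gives $x\preceq z$. Thus every blocker set contains a critical pair.

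Uniqueness now follows from Theorem~\ref{thm:teach}. One pass over $z\in U$ decides whether a given pair is a cover or is critical, which gives the running time.
\end{proof}

\begin{corollary}[Bounds and extremal values]\label{cor:ext}
Let $P$ have $n\geq1$ elements and $I(P)$ unordered incomparable pairs. Then $|\Cov(P)|\leq\tow(P)\leq|\Cov(P)|+2I(P)$, and a chain has teaching number $n-1$. Moreover, $\tow(P)\leq n(n-1)$, with equality exactly for the antichain.
\end{corollary}
\begin{proof}
There are at most $2I(P)$ critical pairs, and a chain has $n-1$ covers and no critical pair. The optimal prompt labels each of the $n(n-1)$ off-diagonal pairs at most once, and labels no other pair. It omits $(b,a)$ whenever $a\prec b$. In the antichain, every off-diagonal pair is critical.
\end{proof}

\section{Comparison, Scope, and Limitations}
\paragraph{What the proof removes.}
Table~\ref{tab:compare} lists the steps of the two arguments. In \cite{add}, the least-closure observation is applied to the given prompt, and every further poset is built and verified by hand. Here it is also applied to the prompt with one more label, so it supplies all the required posets. The set $\Pred_R(a)\times\Succ_R(b)$ enters only as a description of the walks of weight one.

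\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Step & In \cite{add} & Here\\
\midrule
Least closure of the positive labels & Lemma S2 & Lemma~\ref{lem:cycle}\\
Closure formula for an inserted pair & Lemma S3, four transitivity cases & not needed\\
Antisymmetry after insertion & Lemma S3, separate argument & no separate step\\
Deleting a cover leaves a poset & Lemma S7 & not needed\\
Covers generate the order & used & used\\
Teaching formula & two separate bounds & read from Theorem~\ref{thm:tri}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Numbers with the prefix S refer to the supplement of \cite{add}, which spells out steps used in its main text.}
\label{tab:compare}
\end{table}

\paragraph{Relation to the classical route.}
The teaching formula could also be assembled from \cite{df,dfsz,heitzig}. A complete proof along those lines must establish well-gradedness, determine which single pairs can be inserted or deleted, and then match critical pairs to blocker sets as in Corollary~\ref{cor:crit}. The proof of Theorem~\ref{thm:teach} uses none of these three steps. That route would also leave the trichotomy to be proved separately.

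\paragraph{Scope.}
Lemma~\ref{lem:cycle} and Theorem~\ref{thm:tri} do not use finiteness and hold for any set $U$. Theorem~\ref{thm:teach} uses it only to choose a longest chain. Like the original theorems, they concern the class of all posets on $U$. The coordinate-decoder boundary in \cite{add} is a form of the classical coordinate description of order dimension \cite{trotter}, as its authors point out, and we do not revisit it.

\section{Conclusion}
With negative labels drawn backward at unit weight, a prompt is contradictory exactly when its graph has a cycle of weight at most one. For a satisfiable prompt and distinct $a$ and $b$, the comparison $a\preceq b$ is therefore forced when $d(a,b)=0$, excluded when $d(b,a)\leq1$, and undetermined otherwise. Requiring that no comparison be undetermined gives the teaching formula, and the optimal prompt consists of the covers and the critical pairs.

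\end{document}
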